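# The price of parameter-free exploration in online reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online reinforcement learning (RL) method must gather its data along one trajectory and decide for itself when to stop. Ju and Lan recently gave a parameter-free method for this task, assuming only that one optimal policy is ergodic. Their bound is exponential in the mixing time $\tau$ of that policy, and it leaves open whether being parameter-free has a cost. We determine the optimal sample complexity under their assumption for every prior bound on $\tau$ and on the smallest stationary probability $\nu$, up to logarithms and an additive term independent of the accuracy $\epsilon$. With $S$ states, $A$ actions and horizon $H\ge\tau$, it is $A\tau(SH^2+H\tau/\nu)/\epsilon^2$ for parameter-free methods and $A\tau(SH^2+\tau^2/\nu)/\epsilon^2$ when $\tau$ is known. Thus the exponential factor can be removed, but not knowing $\tau$ multiplies the cost of exploration by $H/\tau$. For slowly mixing policies, not knowing $\nu$ multiplies it by $\tau/(SH)$. The lower bound hides a competing policy in a rarely visited region. The upper bound rests on a reset-free exploration routine that repeatedly halves the set of under-explored states.

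**MSC subject classifications.** 90C40, 60J10, 68Q32, 68T05

## 1 Introduction

We study finite discounted Markov decision processes (MDPs) with $S$ states, $A$ actions and horizon $H=1/(1-\gamma)$. The transitions are unknown, and the task is to find a policy that is $\epsilon$-optimal at every state.

A generative model lets the learner sample any state-action pair at will. In the online model there is a single trajectory, and every step spent traveling to an informative state counts as a sample. Guarantees for this model commonly assume that all policies used by the algorithm mix well, and they use the mixing parameters to decide how long to sample (see, e.g., [12]).

Ju and Lan [7] removed both requirements. They assume only that some deterministic optimal policy is ergodic [7, Assumption 3.2]. Their stochastic policy mirror descent (SPMD) with auto-exploration is *parameter-free*: it is told neither the mixing time $\tau$ nor the smallest stationary probability $\nu$ of that policy. Their bound [7, Theorem 3.5] is $\tilde O(\epsilon^{-2})$, with a constant that contains
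$$\big(AH\log(1/\delta)\big)^{2\bar b}\,\nu^{-3},\qquad\text{where }\bar b\ge\tau .$$

This raises two questions. How much of this factor is necessary? And does a parameter-free method lose anything against one that knows $\tau$ and $\nu$? Recent work on average rewards suggests that it should not, since the optimal leading term is attained there without prior knowledge, both with a generative model [20] and online [17]. We show that the discounted online problem behaves differently.

### 1.1 Contributions and paper outline

Suppose the learner is promised that $\tau\le\bar\tau$ and $\nu\ge\underline\nu$, and must be correct whenever the promise holds. Parameter-free methods correspond to $\bar\tau=\infty$ and $\underline\nu=0$. Put
$$B=\min\{\tau,H\},\qquad L=\min\{\bar\tau,H\},\qquad 
\Gamma=SABH^2+ABL\min\Big\{\frac{\tau}{\nu},\frac{SL}{\underline\nu}\Big\}. \tag{1}$$
Our main result is that the optimal sample complexity is $\tilde\Theta(\Gamma/\epsilon^2)$ for small $\epsilon$. Theorem 3.5 gives the lower bound for all algorithms, when $B$ and $1/(S\nu)$ exceed absolute constants. Theorem 4.4 gives an algorithm that knows only the promise and uses
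$$\tilde O\big(\Gamma/\epsilon^2+S^2A(H+\tau/\nu)\big)$$
samples for every $\epsilon\le1$.

The first term of $\Gamma$ is the rate familiar from the generative model [19]. The second is the cost of exploration, and it takes the following values.

| Known in advance | $\tau\le H$ | $H\le\tau\le SH$ | $\tau\ge SH$ |
|---|---|---|---|
| nothing | $AH\tau^2/\nu$ | $AH^2\tau/\nu$ | $AH^2\tau/\nu$ |
| $\tau$ | $A\tau^3/\nu$ | $AH^2\tau/\nu$ | $AH^2\tau/\nu$ |
| $\nu$ | $AH\tau^2/\nu$ | $AH^2\tau/\nu$ | $SAH^3/\nu$ |
| both | $A\tau^3/\nu$ | $AH^2\tau/\nu$ | $SAH^3/\nu$ |

The first row shows how far the tabular bound of [7] can be improved. The other rows show that being parameter-free has a polynomial price. Here are two examples with three states and two actions.

- Let $\tau=100$, $\nu=H^{-2}$ and $\epsilon=10^{-4}$. Then $\tilde O(H^2)$ samples suffice if $\tau$ is known, while every parameter-free method needs $\Omega(H^3)$.
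- Let $H=100$, $\nu=10^{-4}$ and $\tau=\epsilon^{-2}$. Then $\tilde O(\epsilon^{-2})$ samples suffice if $\nu$ is known, while every parameter-free method needs $\Omega(\epsilon^{-4})$.

To our knowledge, these are the first separations of this kind in the leading term for discounted online RL.

Section 2 sets up the problem. Section 3 proves the lower bound, Section 4 proves the upper bound, and Section 5 concludes.

### 1.2 Other related works

*The value of prior knowledge.* The closest result in spirit is due to Chen, Tirinzoni, Pirotta and Lazaric [3]. For stochastic shortest paths with a generative model, they show that one cannot adapt to the hitting time of the optimal policy. We follow them in distinguishing a parameter from a prior bound on it. Zamir, Zurek and Chen [18] show that not knowing the bias span increases the lower-order term of the regret. In our setting the price comes from navigation and appears in the leading term.

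*Policy identification from one trajectory.* Al Marjani, Garivier and Proutiere [1] combine change of measure with flow constraints to obtain instance-dependent bounds as $\delta\to0$. We use the same combination. Feeding the sample collector of [15] to the planner of [19] gives a leading term of order $SABH^2\tau/(\nu\epsilon^2)$ here, which exceeds our exploration term by a factor of at least $SH$. For average rewards, see [16, 9] and especially Wang [17], who explores with inverse counts, separates stationary from transient error, and searches over budgets. Our algorithm shares these features. In [17] the transient error is of lower order, whereas here it determines the rate.

*Techniques.* Our exploration routine descends from the explore-or-escape argument of [8] and from reward-free exploration with inverse counts [14]. We also use total-variance bounds [2] and Bernstein pessimism [11]. The role of transient coverage in offline RL was identified in [21].

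### 1.3 Notation

We write $\|\cdot\|$ for the maximum norm and $\mathrm{sp}(f)=\max f-\min f$. For distributions $p,q$, let $h^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$, so that $h^2\le\mathrm{KL}\le\chi^2$. The letters $C$ and $c_0$ denote positive absolute constants that may change between lines. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, $1/\epsilon$ and $1/\delta$. We use the convention $1/0=\infty$.

## 2 Exploring optimal policies and prior knowledge

### 2.1 Background on MDPs

An MDP has states $\mathcal S$, actions $\mathcal A$, a discount factor $\gamma\in(0,1)$, and for each pair $z=(s,a)$ a known cost $c(z)\in[0,1]$ and an unknown next-state distribution $P_z$. There is no regularizer. For a stationary policy $\pi$, a function $f$ on pairs and a real $m\ge1$, define
$$R^\pi_mf(s)=\mathbb E^\pi_s\sum_{t\ge0}(1-1/m)^tf(z_t).$$
Then $V^\pi=R_H^\pi c$ and $V^*=\min_\pi V^\pi$. A policy is $\epsilon$-optimal if $\|V^\pi-V^*\|\le\epsilon$. For any function $V$ on states, telescoping gives
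$$V^\pi-V=R_H^\pi(c+\gamma PV-V). \tag{2}$$

For a Markov chain, let $d(t)$ be the largest total variation distance between two rows of its $t$-step matrix. Its *mixing time* is the least $t\ge1$ with $d(t)\le1/2$. This is within a factor of two of the usual definition [10, Chapter 4].

Let $\mathcal M(\tau,\nu)$ be the set of MDPs with a deterministic optimal policy $\pi^*$ whose chain is irreducible, has finite mixing time at most $\tau$, and has stationary distribution $\nu^*\ge\nu$. The assumption of [7] is membership in $\mathcal M(\infty,0)$.

An algorithm chooses actions along one trajectory, stops, and returns a possibly randomized stationary policy. It is *correct* on a class if, for every MDP in the class and every initial state, it returns a policy that is not $\epsilon$-optimal with probability at most $\delta$. Its *sample complexity* on a class is the least $T$ such that, for every MDP in the class and every initial state, it stops within $T$ steps with probability at least $1-\delta$.

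Throughout, $1\le\tau\le\bar\tau\le\infty$ and $0\le\underline\nu\le\nu$, with $\tau$ finite and $\nu$ positive. We require correctness on $\mathcal M(\bar\tau,\underline\nu)$ and measure sample complexity on its subclass $\mathcal M(\tau,\nu)$.

### 2.2 Consequences of mixing

Let $\Delta=\mathrm{sp}(V^*)$ and $\sigma^2(z)=\mathrm{Var}_{P_z}(V^*)$. For a function on pairs, write $\nu^*(f)=\sum_s\nu^*(s)f(s,\pi^*(s))$.

**Lemma 2.1.** *Every MDP in $\mathcal M(\tau,\nu)$ satisfies the following.*

*(a) $\Delta\le2B\le 2L$.*

*(b) From any state, $\pi^*$ hits a nonempty set $U$ in expected time at most $2\tau/(\nu|U|)$.*

*(c) $\nu^*(\sigma^2)\le2\Delta$ and $\|R_L^{\pi^*}\sigma^2\|\le4\Delta L$.*

*(d) $\|R_H^{\pi^*}f\|\le H\nu^*(f)+6\|R_L^{\pi^*}f\|$ for all $f\ge0$.*

*Proof.* Write $P$ for the chain of $\pi^*$ and $t_*\le\tau$ for its mixing time. Since $d$ is submultiplicative, $\mathrm{sp}(P^tf)\le2^{-\lfloor t/t_*\rfloor}\mathrm{sp}(f)$. These factors sum to $2t_*$. Together with $0\le V^*\le H$, this proves (a).

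For (b), the function $g=\sum_t(P^t\mathbf 1_U-\nu^*(U))$ has span at most $2\tau$ and satisfies $Pg-g=\nu^*(U)\ge\nu|U|$ outside $U$. Apply optional stopping.

For (c), let $g=V^*-\min V^*\in[0,\Delta]$. Along $\pi^*$ we have $g-Pg=c-(1-\gamma)PV^*\le1$, so
$$\sigma^2=Pg^2-g^2+(g-Pg)(g+Pg)\le Pg^2-g^2+2\Delta .$$
Averaging under $\nu^*$ gives the first claim. With $\lambda=1-1/L$, the second follows from
$$\sum_t\lambda^t(P^{t+1}-P^t)g^2=(1-\lambda)\sum_t\lambda^tP^{t+1}g^2-g^2\le\Delta^2\le2\Delta L.$$

Part (d) is trivial if $L=H$. Otherwise $L=\bar\tau\ge t_*$, so $\lambda^t\ge1/3$ for $t<t_*$. Hence $F=\sum_{t<t_*}\gamma^tP^tf$ satisfies $0\le F\le3R_L^{\pi^*}f$. The function $R_H^{\pi^*}f=\sum_j(\gamma P)^{jt_*}F$ has span at most $2\|F\|$ and has mean $H\nu^*(f)$ under $\nu^*$. ∎

## 3 Lower bounds for every level of prior knowledge

In this section we assume
$$S\ge3,\quad A\ge2,\quad B\ge100,\quad \nu\le\frac1{1200S},\quad \epsilon\le10^{-6}B,\quad\delta\le\frac1{10}. \tag{3}$$
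We first treat the main case,
$$1200L\le\tau/\nu\le SL/\underline\nu. \tag{4}$$

### 3.1 A family of hard MDPs

The optimal policy will occasionally pass through a corridor of rare states. A competing policy lingers at one of them for about $L$ steps and collects a small advantage at each step. Unless the promise excludes this competitor, the learner must rule it out before stopping. Each attempt to do so risks ejection from the corridor.

Set
$$k=\max\{1,\lfloor\min\{S/3,\tau/H\}\rfloor\},\quad p=\frac{20k}\tau,\quad q=\frac1B,\quad r=\frac{10}L,\quad\kappa=12p\nu,\quad w=\frac B{50},\quad\theta=\frac{100\epsilon}{wL}.$$
We record that
$$\kappa\le p\le20/B,\qquad r\le 10/B,\qquad 21\theta\le q/2,\qquad 6k\ge\min\{S,\tau/L\}. \tag{5}$$
The last inequality is trivial when $\tau\le L$, and otherwise $L=H$.

The corridor has states $y_1,x_1,\dots,y_k,x_k$. The remaining $S-2k\ge1$ states form a hub $O$. Moving to $O$ means moving to a uniformly random hub state, and $y_{k+1}$ stands for $O$. The transitions are as follows.

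- From $O$, every action moves to $y_1$ with probability $\kappa$, and otherwise to $O$.
- From $y_j$, every action moves to $x_j$ with probability $p$, and otherwise stays.
- From $x_j$, action $0$ moves to $y_{j+1}$ with probability $p$, and otherwise stays.
- A pair $z=(x_j,a)$ with $a\ne0$ is a *test*. It moves to $y_j$ with probability $q_z$, to $y_{j+1}$ with probability $r$, and to $O$ with probability $r$. Otherwise it stays.

Let $\mathcal T$ be the set of the $k(A-1)$ tests. In the MDP $M_0$, all tests have $q_z=q-21\theta$. For $z\in\mathcal T$, the MDP $M_z$ differs from $M_0$ only in that $q_z=q+\theta$. By (5), every $q_z$ lies in $[q/2,2q]$, and every test stays with probability at least $1/2$.

All these MDPs have the same costs. Let $Y=\{y_1,\dots,y_k\}$ and $V=H/2-w\mathbf 1_Y$, and let $P^\circ$ be the kernel with all $q_z=q$. For $z=(s,a)$, define
$$c(z)=V(s)-\gamma P^\circ_zV=\tfrac12-w\big(\mathbf 1_Y(s)-\gamma P_z^\circ(Y)\big).$$
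The last bracket has absolute value at most $21/B$, so $c(z)\in[0,1]$. By (2), in each of our MDPs,
$$V^\pi-V=\gamma w\,R_H^\pi\Big(\sum_{z\in\mathcal T}(q-q_z)\mathbf 1_z\Big). \tag{6}$$
In particular, the policy that never tests has value $V$, and it is optimal in $M_0$.

### 3.2 Mixing and separation

We first check that the alternatives respect the promise.

**Lemma 3.1.** *We have $M_0\in\mathcal M(\tau,\nu)$, and $M_z\in\mathcal M(\bar\tau,\underline\nu)$ for every $z\in\mathcal T$.*

*Proof.* We claim that a deterministic optimal policy of $M_z$ tests at no more than one state. This is clear if $k=1$. If $k>1$, then $B=L=H$, and a test $z'\ne z$ at $x_i$ leaves $x_i$ with probability at most $21/H$. By (6), the function $u=V-V^*$ satisfies $0\le u\le\gamma w\theta H$. Therefore
$$V(x_i)-c(z')-\gamma P_{z'}V^*=-21\gamma w\theta+\gamma P_{z'}u\le-21\gamma w\theta+\gamma u(x_i)+21\gamma^2w\theta<u(x_i).$$
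So $z'$ is not optimal, and the claim follows.

Let $t_1=\max\{\tau,L\}=L\tau/B$, and note that $t_1\le\bar\tau$. If $\tau\le H$, then $\kappa t_1=240\nu L/\tau$. Otherwise $\kappa t_1=240k\nu$. In both cases $\kappa t_1\le1/5$, by (4) and (3) respectively.

A policy that never tests hits $O$ in expected time at most $2k/p=\tau/10$. For a policy that tests only at $x_j$, we add the steps at $x_j$ and the repeated stays at $y_j$. This gives at most
$$\frac\tau{10}+\frac1{2r}\Big(1+\frac{2q}p\Big)\le\frac\tau{10}+\frac L{20}+\frac{t_1}{200}\le\frac{t_1}5 .$$
Take $t=\tau$ in the first case and $t=t_1$ in the second. By Markov's inequality, from any start the chain is in $O$ at time $\lfloor t\rfloor$ with probability at least $\frac45(1-\kappa t)>\frac12$. Given this event, it is uniform on $O$. Hence the mixing time is at most $t$ and $\nu^*(O)\ge1/2$. Each hub state has stationary probability at least $1/(2S)\ge\nu$.

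The stationary probability of a corridor state is $\kappa\nu^*(O)$ times its expected number of visits during an excursion from the hub. A state where the policy does not test is reached with probability at least $1/2$, and a stay there has mean length $1/p$. Its probability is therefore at least $\kappa/(4p)=3\nu$. The state where the policy tests is visited $1/(2r)$ times on average. By (5) and (4), its probability is at least
$$\frac{\kappa}{4r}=\frac{6k\nu L}{\tau}\ge\min\Big\{\frac{SL\nu}\tau,\nu\Big\}\ge\underline\nu. \qquad ∎$$

Next we show that the learner has to tell $M_0$ from each alternative.

**Lemma 3.2.** *No stationary policy is $\epsilon$-optimal in both $M_0$ and $M_z$.*

*Proof.* Let $z$ be a test at $x_j$. In $M_z$, consider the policy that plays $z$ at $x_j$ and never tests elsewhere, and let $g=R_H\mathbf 1_z$ for this policy. Then $g(y_j)=\phi g(x_j)$, where
$$1-\phi=\frac{1-\gamma}{1-\gamma+\gamma p}\le\min\Big\{1,\frac1{pH}\Big\}\le\frac BH.$$
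Also $g(x_j)\ge1+\gamma(1-q_z-2r+q_z\phi)g(x_j)$. It follows that $1/g(x_j)\le1/H+2r+2qB/H\le23/L$. By (6), the optimal value of $M_z$ satisfies
$$V^*(x_j)\le V(x_j)-\gamma w\theta L/23<V(x_j)-2\epsilon. \tag{7}$$

Now let $\pi$ be $\epsilon$-optimal in $M_0$. Let $f_0$ and $f$ denote $R_H^\pi\mathbf 1_{\mathcal T}$ in $M_0$ and $M_z$. By (6), $21\gamma w\theta\|f_0\|\le\epsilon$. The two kernels differ by moving mass $22\theta$ within row $z$, so
$$f\le(1+22\gamma\theta\|f\|)f_0.$$
Since $22\gamma\theta\|f_0\|\le22\epsilon/(21w)\le1/2$, we get $\|f\|\le2\|f_0\|$. In $M_z$, identity (6) then gives $V^\pi\ge V-\gamma w\theta\|f\|\ge V-\epsilon$. By (7), $\pi$ is not $\epsilon$-optimal there. ∎

### 3.3 The sample complexity lower bound

**Proposition 3.3.** *Assume (3) and (4). If an algorithm is correct on $\mathcal M(\bar\tau,\underline\nu)$ and, started in the hub of $M_0$, stops within $T$ steps with probability at least $1-\delta$, then*
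$$T\ge c_0\,\frac{ABL\tau}{\nu\epsilon^2}\ln\frac1\delta .$$

*Proof.* Let the algorithm play action $0$ after it stops, and let $N_z$ count the uses of $z$ in the first $T$ steps. Let $E$ be the event that it stops by time $T$ with a policy that is $\epsilon$-optimal for $M_0$. By Lemmas 3.1 and 3.2, $\Pr_0(E)\ge0.8$ and $\Pr_z(E)\le\delta$.

The $\chi^2$-divergence between row $z$ of $M_0$ and row $z$ of $M_z$ is at most $2(22\theta)^2/q=968\theta^2B$. The chain rule and data processing for KL divergence give
$$968\theta^2B\,\mathbb E_0N_z\ge0.8\ln(1/\delta)-\ln2\ge0.4\ln(1/\delta).$$

Every test moves to the hub with probability at least $r$. The trajectory cannot return to the hub more often than it leaves it, and it leaves at most $\kappa T$ times in expectation. Thus $r\sum_{z\in\mathcal T}\mathbb E_0N_z\le\kappa T$. Combining the two bounds,
$$T\ge\frac{rk(A-1)}{\kappa}\cdot\frac{0.4\ln(1/\delta)}{968\theta^2B}.$$
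Finally, $rk/\kappa=\tau/(24\nu L)$ and $\theta=5000\epsilon/(BL)$. ∎

The first term of $\Gamma$ follows from a standard construction, which we adapt to our class in Appendix A.

**Proposition 3.4.** *Under (3), every algorithm that is correct on $\mathcal M(\tau,\nu)$ has sample complexity at least $c_0SABH^2/\epsilon^2$ on this class.*

**Theorem 3.5.** *Under (3), every algorithm that is correct on $\mathcal M(\bar\tau,\underline\nu)$ has sample complexity at least $c_0\Gamma/\epsilon^2$ on $\mathcal M(\tau,\nu)$.*

*Proof.* If $\tau/\nu>SL/\underline\nu$, then $\tau>L$, so $L=H$. In this case replace $\tau$ by $SL\nu/\underline\nu\in[H,\tau)$. This shrinks the class $\mathcal M(\tau,\nu)$ and changes neither $B$ nor $\Gamma$. So we may assume $\tau/\nu\le SL/\underline\nu$.

If $\tau/\nu<1200L$, the second term of $\Gamma$ is at most $1200$ times the first, and Proposition 3.4 suffices. Otherwise (4) holds, and we take the larger of the bounds in Propositions 3.3 and 3.4. ∎

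The next section attains this bound. A different algorithm is needed, as the classical combination lock shows. Take states $1,\dots,S$ and zero costs. At $i<S$, action $0$ moves to $i+1$ with probability $1-1/S$, and all other transitions go to state $1$. Always playing $0$ is optimal, which places this MDP in $\mathcal M(S,1/(3S))$. SPMD keeps the uniform policy, under which state $S$ has mean return time at least $A^{S-1}$. Each of its $\Omega(\epsilon^{-2})$ iterations waits to see every action at that state, and so takes at least $A^{S-1}$ steps on average.

## 4 A matching algorithm

Lemma 2.1(d) splits the estimation error into a stationary part and a transient part of length $L$. We will collect enough data for each part. In this section, policies are deterministic and stationary unless stated otherwise.

### 4.1 Comparing two transition kernels

The following lemma transfers value functions between the true and the empirical model, with no loss in the horizon.

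**Lemma 4.1.** *Let $P,Q$ be stochastic matrices and $\Lambda=\mathrm{diag}(\lambda)$ with $0\le\lambda<1$. Put $G_P=(I-\Lambda P)^{-1}$ and $G_Q=(I-\Lambda Q)^{-1}$. Let $u\ge0$ satisfy $u(s)\ge h^2(P_s,Q_s)$ whenever $\lambda(s)>0$. If $f\ge0$ and $G_Qf\le M$, then*
$$G_Qf\le\tfrac32G_Pf+11M\,G_Pu .$$

*Proof.* We may assume $M>0$. Let $g=G_Qf$, $e=\lambda|(Q-P)g|$ and $X=G_P(f+e)$. Since $g\le f+e+\lambda Pg$, we have $g\le X$.

For distributions $p,q$, write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. Pairing this with $g-pg$ and using Cauchy–Schwarz gives
$$e\le2\sqrt{u\lambda^2\mathrm{Var}_P(g)}+Mu\le\frac{\lambda^2\mathrm{Var}_P(g)}{6M}+7Mu .$$
Moreover,
$$\lambda^2\mathrm{Var}_P(g)\le\lambda Pg^2-g^2+(g-\lambda Pg)(g+\lambda Pg)\le\lambda Pg^2-g^2+2M(f+e).$$
Since $G_P(\lambda Pg^2-g^2)=-g^2\le0$, we obtain $G_Pe\le X/3+7MG_Pu$. Hence $\frac23X\le G_Pf+7MG_Pu$. ∎

### 4.2 Exploration with a dynamic horizon

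The algorithm makes a sequence of *attempts*. Each starts with no data and has a budget of $T$ steps. Within an attempt, let $N(z)$ be the visit count of $z$, and let $\hat P_z$ be the empirical distribution (uniform if $N(z)=0$). Hats denote quantities computed with $\hat P$. Set
$$\omega(z)=\frac1{N(z)+1},\qquad\ell=\ln\frac{12SAT^3}\delta,\qquad\beta=4S\ell,\qquad J=\lfloor\log_2S\rfloor+1 .$$

The exploration routine has inputs $K\ge22\beta$ and $m_0\ge1$, and it maintains a set $U$ of under-explored states. For $z=(s,a)$, let $K_z=K$ if $s\in U$ and $K_z=22\beta$ otherwise. Put $\mu(z)=\min\{1,K_z\omega(z)\}$.

Imagine that, with $\mu$ held fixed, each visit to $z$ is independently *marked* with probability $\mu(z)$. Let $\zeta$ be the first marked time, and define $W_m^\pi(s)=\mathbb E_s^\pi(1-1/m)^\zeta$. Equivalently, along $\pi$,
$$W_m^\pi=\mu+(1-1/m)(1-\mu)PW_m^\pi .$$
Computing $W_m=\max_\pi W_m^\pi$ is a discounted control problem. Thus one deterministic stationary policy attains the maximum at all states, even among history-dependent policies.

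**Algorithm 1:** $\mathrm{Cover}(K,m_0)$. Start with $U=\mathcal S$ and repeat the following until $U$ is empty.

1. Compute $U'=\{s\in U:\hat W_{m_0}(s)>1/4\}$.
2. If $|U'|\le|U|/2$, replace $U$ by $U'$.
3. Otherwise, find the least $m\in\{m_0,2m_0,4m_0,\dots\}$ with $\hat W_m\ge1/32$ at the current state. Follow a policy attaining $\hat W_m$ for one *episode* of $\lceil5m\rceil$ steps, and then update the counts. If no such episode fits in the remaining budget, abandon the attempt.

We now collect the concentration bounds. Let $\hat\sigma_z^2(f)$ be the unbiased sample variance of $f$ over the observed successors of $z$. For episode $i$, let $X_i=\min\{1,\sum_t\mu(z_t)\}$, where the sum runs over the episode. Let $\bar X_i$ be the conditional mean of $X_i$ at the start of the episode.

Call an attempt *good* if the following hold throughout it, with (9) and (10) required only when $N(z)\ge2$:
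$$h^2(\hat P_z,P_z)\le\beta\omega(z), \tag{8}$$
$$|(\hat P_z-P_z)V^*|\le2\sigma(z)\sqrt{\ell\omega(z)}+2\Delta\ell\omega(z), \tag{9}$$
$$|\hat\sigma_z(V^*)-\sigma(z)|\le3\Delta\sqrt{\ell\omega(z)}, \tag{10}$$
$$\textstyle\sum_iX_i\ge\frac12\sum_i\bar X_i-\ell\quad\text{for every block of consecutive episodes.} \tag{11}$$

An attempt is good with probability at least $1-\delta/(2T)$. To see this, draw the successors of each pair in advance as an i.i.d. sequence, and fix a pair and a sample size $1\le n\le T$.

- The method of types gives $\Pr\{\mathrm{KL}(\hat P_z\|P_z)>x\}\le(n+1)^Se^{-nx}$ [4, Theorem 11.2.1]. Taking $x=(S+1)\ell/n$ shows that (8) fails with probability at most $e^{-\ell}$. For $n=0$, (8) is trivial.
- By Bernstein's inequality, (9) fails with probability at most $2e^{-\ell}$.
- By [13, Theorem 10], $|\hat\sigma_z(V^*)-\sigma(z)|\le\Delta\sqrt{2\ell/(n-1)}$ with probability at least $1-2e^{-\ell}$. This implies (10).
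- Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\sum_i(\bar X_i/2-X_i)$ is a supermartingale. So (11) fails for a given block with probability at most $e^{-\ell}$.

A union bound gives a failure probability of at most $6SAT^2e^{-\ell}=\delta/(2T)$.

**Proposition 4.2.** *In a good attempt on an MDP in $\mathcal M(\tau,\nu)$, a call to $\mathrm{Cover}(K,m_0)$ finishes within*
$$CJ\ell A\big[KSm_0+(K+\beta S)\tau/\nu\big] \tag{12}$$
*steps, provided that this many remain. Whenever it finishes, we have from then on*
$$\|\omega\|\le\frac1{2K}\qquad\text{and}\qquad\|R_{m_0}^\pi\omega\|\le\frac JK\quad\text{for every }\pi. \tag{13}$$

*Proof.* If $\mu(z)<1$, then (8) gives $h^2(\hat P_z,P_z)\le\mu(z)/22$. Apply Lemma 4.1 in both directions, with $\lambda=(1-1/m)(1-\mu)$, $f=\mu$, $u=\mu/22$ and $M=1$. This yields
$$\tfrac12W_m^\pi\le\hat W_m^\pi\le2W_m^\pi\quad\text{for all }\pi\text{ and }m. \tag{14}$$

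*Coverage.* Let $D=U\setminus U'$ be a set removed in Step 2. By (14), $W_{m_0}\le1/2$ on $D$. Since $\mu(s,a)\le W_{m_0}(s)$, we have $\mu=K\omega\le1/2$ at all pairs with a state in $D$.

The function $F=R_{m_0}^\pi(\mu\mathbf 1_D)$ is the expected discounted number of marks received in $D$, and it attains its maximum on $D$. Restarting after the first mark gives $F\le\frac12(1+\|F\|)$ on $D$. Hence $\|F\|\le1$, that is, $\|R_{m_0}^\pi(\omega\mathbf 1_D)\|\le1/K$. At most $J$ sets are removed, they partition $\mathcal S$, and $\omega$ never increases. This proves (13).

*Length of an episode.* Consider a stage during which $U$ is fixed, with $|U|=k$. In Step 3 we have $|U'|>k/2$, and $W_{m_0}>1/8$ on $U'$. By Lemma 2.1(b), $\pi^*$ reaches $U'$ at a time $T'$ with $\mathbb ET'\le4\tau/(k\nu)$. Let $m\ge\max\{m_0,8\tau/(k\nu)\}$. Following $\pi^*$ until $T'$ and then switching shows that
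$$W_m\ge\tfrac18\,\mathbb E(1-1/m)^{T'}\ge\tfrac18(1-\mathbb ET'/m)\ge\tfrac1{16}$$
at every state. By (14), Step 3 therefore selects some $m\le\max\{m_0,16\tau/(k\nu)\}$.

*Number of episodes.* The selected policy has $W_m^\pi\ge1/64$ at the current state. Hence
$$\bar X_i\ge\Pr\{\zeta<\lceil5m\rceil\}\ge1/64-e^{-5}>1/128.$$
If the episode visits each pair $z$ exactly $n(z)$ times, then
$$X_i\le\sum_zK_z\min\Big\{1,\frac{n(z)}{N(z)+1}\Big\}\le\sum_zK_z\log_2\frac{N(z)+n(z)+1}{N(z)+1}.$$
Summed over the stage, the right side telescopes to at most $A(Kk+22\beta S)\log_2(T+1)$. By (11), the stage has at most $C\ell A(Kk+\beta S)$ episodes.

Multiply by the episode length and sum over at most $J$ stages. Since $\beta\le K$, this gives (12). The same bound, with room for one more episode, shows that the attempt is not abandoned. ∎

The halving is what avoids a factor $S$ in front of $K\tau/\nu$. A set of $k$ states needs about $KkA$ episodes, but it can be reached in time about $\tau/(k\nu)$.

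### 4.3 Policy optimization with pessimism

An attempt runs in one of two modes, corresponding to the two terms of the minimum in (1). Let $K_0=88J\beta$, and let $C_0$ be a sufficiently large absolute constant.

**Algorithm 2.** For $T=2,4,8,\dots$, make an attempt in mode I and then, if $\underline\nu>0$, one in mode II. Return the policy $\pi$ of the first attempt that is not abandoned. An attempt starts from $v=0$ and $\eta=H$, and repeats the following round while $\eta>\epsilon$.

1. Set $\rho=C_0\ell\big(1+(1+\mathrm{sp}(v))/\eta^2\big)$. Set $n=\rho H^2$ in mode I, and $n=\rho(H^2+L^2/\underline\nu)$ in mode II.
2. Call $\mathrm{Cover}(K_0,\,H+Jn/K_0)$. In mode I, also call $\mathrm{Cover}(K_0+J\rho L,\,L)$.
3. Define the penalty
$$b(z)=2(\hat\sigma_z(v)+2\eta)\sqrt{\ell\omega(z)}+8(\mathrm{sp}(v)+2\eta)\ell\omega(z).$$
4. Replace $(v,\pi)$ by the optimal value and an optimal policy of the MDP with kernel $\hat P$, costs $c+b$ and discount $\gamma$. Halve $\eta$.

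**Lemma 4.3.** *In a good attempt on an MDP in $\mathcal M(\tau,\nu)$, suppose that a round starts with $\|v-V^*\|\le\eta$. If it finishes, its output $(v^+,\pi^+)$ satisfies $\|v^+-V^*\|\le\eta/2$ and $\|V^{\pi^+}-V^*\|\le\eta/2$.*

*Proof.* After Step 2 we have $N\ge2$ and $\ell\omega\le1$ by (13). We also have
$$\max_\pi\|R_H^\pi(\beta\omega)\|\le\frac1{88},\qquad\nu^*(\omega)\le\frac1n\le\frac1{\rho H^2},\qquad\|R_L^{\pi^*}\omega\|\le\frac1{\rho L}. \tag{15}$$
The first two bounds come from the first call, because its $m_0$ is at least $H$ and $R_{m_0}^{\pi^*}\omega$ has mean $m_0\nu^*(\omega)$ under $\nu^*$. In mode I, the third comes from the second call. In mode II, it follows from $\omega(s,\pi^*(s))\le\nu^*(\omega)/\underline\nu\le1/(\rho L^2)$.

Apply Lemma 4.1 with $\lambda=\gamma$, $u=\beta\omega$ and $M=\|\hat R_H^\pi f\|$. It gives $\|\hat R_H^\pi f\|\le2\|R_H^\pi f\|$ for $f\ge0$. In particular $\|\hat R_H^\pi u\|\le1/44$, so we may apply the lemma again with the kernels exchanged. Thus
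$$\tfrac12\|R_H^\pi f\|\le\|\hat R_H^\pi f\|\le2\|R_H^\pi f\|\qquad\text{for all }\pi\text{ and }f\ge0. \tag{16}$$

Next we bound the penalty. The sample standard deviation is a seminorm, so $|\hat\sigma_z(v)-\hat\sigma_z(V^*)|\le2\eta$. Also $|\mathrm{sp}(v)-\Delta|\le2\eta$. Writing $\xi=\gamma(\hat P-P)V^*$, we obtain from (9) and (10) that
$$|\xi|\le b\le C\big[(\sigma+\eta)\sqrt{\ell\omega}+\Delta\ell\omega\big].$$
Cauchy–Schwarz, Lemma 2.1(c) and (15) now give
$$H\nu^*(b)\le C\Big[\sqrt{\frac{(\Delta+\eta^2)\ell}\rho}+\frac{\Delta\ell}{\rho H}\Big],\qquad\|R_L^{\pi^*}b\|\le C\Big[\sqrt{\frac{(\Delta+\eta^2)\ell}\rho}+\frac{\Delta\ell}{\rho L}\Big].$$
Put $Z=1+\mathrm{sp}(v)+\eta^2$. Then $\ell/\rho=\eta^2/(C_0Z)$, $\Delta+\eta^2\le2Z$ and $Z\ge2\eta$. Since $\Delta\le2L\le2H$, both right sides are at most $C\eta/\sqrt{C_0}$. For large $C_0$, Lemma 2.1(d) yields
$$\|R_H^{\pi^*}b\|\le\eta/16. \tag{17}$$

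Finally, let $\psi=c+\gamma PV^*-V^*$. This function is nonnegative and vanishes along $\pi^*$. By (2) in the empirical model, $\hat R_H^\pi(c+b)-V^*=\hat R_H^\pi(\psi+\xi+b)$ for every $\pi$. Since $0\le\xi+b\le2b$ and $\pi^+$ minimizes the left side,
$$0\le\hat R_H^{\pi^+}\psi\le v^+-V^*\le2\hat R_H^{\pi^*}b\le\eta/4,$$
where the last step uses (16) and (17). Using (16) once more, $\|V^{\pi^+}-V^*\|=\|R_H^{\pi^+}\psi\|\le\eta/2$. ∎

**Theorem 4.4.** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. Algorithm 2, which uses $\bar\tau$ and $\underline\nu$ but not $\tau$ or $\nu$, is correct on $\mathcal M(\bar\tau,\underline\nu)$. For all $\tau\le\bar\tau$ and $\nu\ge\underline\nu$, its sample complexity on $\mathcal M(\tau,\nu)$ is*
$$\tilde O\big(\Gamma/\epsilon^2+S^2A(H+\tau/\nu)\big).$$

*Proof.* All attempts are good with probability at least $1-\sum_T\delta/T=1-\delta$. Assume this event. Every MDP in $\mathcal M(\bar\tau,\underline\nu)$ lies in some $\mathcal M(\tau,\nu)$ with $\tau\le\bar\tau$ and $\nu\ge\underline\nu$. Since $\|V^*\|\le H$, induction with Lemma 4.3 shows that any returned policy is $\epsilon$-optimal.

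An attempt has at most $\lceil\log_2(H/\epsilon)\rceil$ rounds. In each round, $\mathrm{sp}(v)\le2B+2\eta$ and $\eta>\epsilon$, so $\rho\le C\ell B/\epsilon^2$. By (12), up to factors polylogarithmic in $T$ and the parameters, an attempt needs at most
$$\frac{AB}{\epsilon^2}\Big(SH^2+\frac{L\tau}\nu\Big)+S^2A\Big(H+\frac\tau\nu\Big)\quad\text{steps in mode I,}$$
$$\frac{AB}{\epsilon^2}\Big(SH^2+\frac{SL^2}{\underline\nu}\Big)+S^2A\Big(H+\frac\tau\nu\Big)\quad\text{steps in mode II.}$$
The smaller of these is the claimed bound. So some attempt finishes at a budget $T$ of that order, and all attempts up to it use at most $4T$ steps in total. ∎

With $\bar\tau=\infty$ and $\underline\nu=0$, Algorithm 2 is parameter-free in the sense of [7]. In this case, and also whenever $\tau\le SH$, we have $\Gamma\ge A(H+\tau/\nu)$. The additive term is then absorbed as soon as $\epsilon\le1/S$.

## 5 Conclusion

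We determined the leading term of the sample complexity of online discounted RL with an exploring optimal policy, for every prior bound on its mixing time and stationary probabilities. The exponential exploration constant of [7] can be replaced by an additive polynomial term. In that term, a parameter-free method loses a factor $H/\tau$ when $\tau\le H$, nothing when $H\le\tau\le SH$, and a factor $\tau/(SH)$ when $\tau\ge SH$.

The lower bound applies to all algorithms, but our matching method is tabular, model-based and off-policy. We do not know whether a mirror descent method can attain (1) for every promise. We have also not optimized the logarithmic factors or the additive term in Theorem 4.4.

## A Missing details from Section 3

*Proof of Proposition 3.4.* We adapt the two-level constructions of [5, 6]. Let $p=1/B$ and $\alpha=200\epsilon/H\le1$. There is one state $o$ of cost $0$, where the trajectory starts, and there are $S-1$ *costly* states of cost $1$. Each costly state $s$ has a hidden action $a_s$.

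From $o$, the process moves to a uniformly random costly state with probability $p$, and otherwise stays. From a costly state $s$ under action $a$, it moves to $o$ with probability $p(1+\alpha\mathbf 1\{a=a_s\})$, and otherwise to a uniformly random costly state.

For a policy $\pi$, let $\phi_\pi$ be the average of $\pi(a_s|s)$ over costly states. Let $D_\pi$ be the average of $V^\pi(s)-V^\pi(o)$ over these states. The Bellman equations give
$$D_\pi=\frac1{1-\gamma+\gamma p(2+\alpha\phi_\pi)}\ge\frac B4,\qquad V^\pi(o)=\gamma pHD_\pi .$$
Since $D_\pi>0$, the policy $\pi^*(s)=a_s$ is greedy for its own value and hence optimal. Its chain has $d(1)\le1-2/B$, so its mixing time is at most $B\le\tau$. Its stationary probabilities are at least $1/(3S)\ge\nu$. Thus the MDP lies in $\mathcal M(\tau,\nu)$. Moreover,
$$V^\pi(o)-V^*(o)=\gamma^2p^2H\alpha(1-\phi_\pi)D_\pi D_{\pi^*}\ge10\epsilon(1-\phi_\pi).$$
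So every $\epsilon$-optimal policy has $\phi_\pi\ge0.9$.

Let $T$ be the sample complexity. Let $\hat\pi$ be the output if the algorithm stops by time $T$, and the uniform policy otherwise. Then $\mathbb E\phi_{\hat\pi}\ge0.8\cdot0.9=0.72$ in each of these MDPs.

Draw the hidden actions independently and uniformly. Fix a costly state $s$ and the hidden actions elsewhere. Let $\mathbb E_\varnothing$ refer to the MDP with no hidden action at $s$, and let $N(s,a)$ count visits in the first $T$ steps. Each step enters $s$ with probability at most $1/(S-1)$, so $\sum_a\mathbb E_\varnothing N(s,a)\le T/(S-1)$. Making $a$ the hidden action changes one row, with KL divergence at most $2p\alpha^2$. Pinsker's inequality gives
$$\mathbb E_{a_s=a}\,\hat\pi(a|s)\le\mathbb E_\varnothing\hat\pi(a|s)+\sqrt{p\alpha^2\,\mathbb E_\varnothing N(s,a)} .$$
Average over $a$, the other hidden actions and $s$. By Jensen's inequality,
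$$0.72\le\frac1A+\sqrt{\frac{p\alpha^2T}{(S-1)A}} .$$
Since $A\ge2$, this gives $T\ge c_0SABH^2/\epsilon^2$. ∎

## References

[1] A. Al Marjani, A. Garivier, and A. Proutiere. Navigating to the best policy in Markov decision processes. *NeurIPS*, 2021.

[2] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[3] L. Chen, A. Tirinzoni, M. Pirotta, and A. Lazaric. Reaching goals is hard: Settling the sample complexity of the stochastic shortest path. *ALT*, 2023.

[4] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[5] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11:1563–1600, 2010.

[6] Y. Jin and A. Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. *ICML*, 2021.

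[7] C. Ju and G. Lan. Auto-exploration for online reinforcement learning. arXiv:2512.06244, 2025.

[8] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[9] J. Lee, E. K. Ryu, and V. Aggarwal. Learning policy from a single trajectory in average-reward Markov decision process. arXiv:2606.16729, 2026.

[10] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, 2nd edition. AMS, 2017.

[11] G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 52(1), 2024.

[12] Y. Li and G. Lan. Policy mirror descent inherently explores action space. *SIAM Journal on Optimization*, 35(1):116–156, 2025.

[13] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[14] P. Ménard, O. D. Domingues, A. Jonsson, E. Kaufmann, E. Leurent, and M. Valko. Fast active learning for pure exploration in reinforcement learning. *ICML*, 2021.

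[15] J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.

[16] A. Tuynman, R. Degenne, and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. *NeurIPS*, 2024.

[17] T. Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486, 2026.

[18] G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[19] M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.

[20] M. Zurek and Y. Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. *COLT*, 2025.

[21] M. Zurek, G. Zamir, and Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. *NeurIPS*, 2025.
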